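# Margins and Sparsity of Fenchel-Young Losses Beyond Separable Entropies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fenchel-Young loss generated by a uniformly separable entropy has a separation margin exactly when its predictions cover the whole probability simplex (Blondel, Martins and Niculae, 2020). In this paper, we determine what can replace separability. On an arbitrary polytope, we show that a margin, together with one monotonicity inequality per edge, is equivalent to a uniform sparsity threshold. This conclusion is strictly stronger than coverage, and needs neither symmetry nor differentiability. On the simplex, we obtain an exact criterion. Consider the entropies whose Hessians lie in a symmetric convex cone that allows single-class and two-class sum terms. Margins imply coverage throughout this family if and only if the centered Hessians satisfy $|A_{11}-A_{22}|\le\kappa(A_{11}+A_{22}-2A_{12})$ for some $\kappa$. We also characterize all possible ranges of the prediction function, and extend the equivalence to perturbed optimizers and smoothed dynamic programs.

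## 1. Introduction

The choice of a loss function decides both when a training example stops influencing a model and which predictions the model can make. The logistic loss is always positive, and the softmax gives every class some probability. The sparsemax loss (Martins and Astudillo, 2016) vanishes once the correct class leads by a fixed margin, and its predictions can contain exact zeros.

Blondel, Martins and Niculae (2020) explained this pairing through Fenchel-Young losses. Their key result, Proposition 6, concerns symmetric, strictly concave entropies $\mathsf H$. If the prediction function covers the simplex, then the loss has a margin. The converse holds when $\mathsf H$ is **uniformly separable**, that is, $\mathsf H(p)=\sum_i h(p_i)$. They leave the converse undecided for other entropies. For structured outputs, they characterize margins but do not relate them to coverage.

**This paper.** We strengthen that result and establish its limits.

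- We replace separability by **edge monotonicity**, which makes sense on every polytope. A margin and edge monotonicity together are necessary and sufficient for a finite **sparsity threshold**: a score gap beyond which an output always receives zero probability (Proposition 2).
- On the simplex, we give a **necessary and sufficient** inequality for the equivalence to hold over a family of entropies defined by their Hessians (Proposition 3).
- Without extra assumptions, the converse is **false** for three or more classes. The possible ranges are exactly the symmetric $F_\sigma$ sets containing the relative interior. All of them occur for entropies whose Hessians depart from diagonal arbitrarily slowly (Proposition 4).
- The threshold **equals** the margin whenever the classes are substitutes, and both can be computed from two-class restrictions (Proposition 5).
- The equivalence holds for every perturbed optimizer with integrable noise, and is preserved by marginalization and by dynamic programming (Proposition 6).

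**Previous papers.** The separable equivalence first appeared in Blondel et al. (2019). The closest later result that we know is due to Vivier-Ardisson et al. (2026). For knapsack and top-$k$ recursions smoothed by a separable binary regularizer, they characterize when all *vertices* can be predicted. Our question is when reaching the vertices forces every other point to be reached too.

**Notation.** We write $\triangle^d$ for the simplex with vertices $e_1,\dots,e_d$, and $\|\cdot\|$ for the Euclidean norm or the corresponding operator norm. The conjugate, subdifferential and one-sided directional derivative of $\Omega$ are $\Omega^*$, $\partial\Omega$ and $\Omega'(\mu;v)$. An $F_\sigma$ set is a countable union of closed sets. We identify a quadratic form with its symmetric bilinear form.

**Table of contents.**

- §2 Margins and sparsity thresholds
- §3 Edge-monotone regularizers
- §4 Probabilistic prediction with non-separable entropies
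- §5 Structured prediction
- §6 Related work
- §7 Conclusion
- Appendix A Proofs

## 2. Margins and sparsity thresholds

This section fixes the setting (§2.1) and records the implications that hold for every regularizer (§2.2).

### 2.1 Definitions

Let $\mathcal Y\subset\mathbb R^d$ be the vertex set of a polytope $P=\operatorname{conv}(\mathcal Y)$, with $|\mathcal Y|\ge2$. Any finite set of binary vectors, or of points on a sphere, is the vertex set of its convex hull. Let $V$ be the span of the differences $y-y'$.

A **regularizer** is a convex function $\Omega$ that is finite and continuous on $P$ and infinite outside $P$. On a polytope, this continuity is equivalent to lower semicontinuity (Rockafellar, 1970, Theorem 10.2). Its Fenchel-Young loss is
$$L_\Omega(\theta;y)=\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle .$$
A **prediction** for the scores $\theta$ is a maximizer of $\langle\theta,\mu\rangle-\Omega(\mu)$. It is unique if $\Omega$ is strictly convex. By conjugate duality,
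$$\mu\text{ is a prediction for }\theta\iff\theta\in\partial\Omega(\mu)\iff L_\Omega(\theta;\mu)=0 .$$
The set of all predictions is therefore $\operatorname{range}(\Omega):=\{\mu\in P:\partial\Omega(\mu)\neq\varnothing\}$.

The first notion below is Definition 5 of Blondel et al. (2020). The second is its counterpart for sparsity. In both, the infimum of the empty set is $\infty$.

**Definition 1 (Margin and sparsity threshold).**

1. $\operatorname{margin}(\Omega)$ is the infimum of the $m>0$ such that, for all $\theta$ and all $y\in\mathcal Y$,
$$\langle\theta,y-y'\rangle\ge\tfrac m2\|y-y'\|^2\ \text{ for all }y'\in\mathcal Y\quad\Longrightarrow\quad L_\Omega(\theta;y)=0 .$$
2. $\operatorname{thr}(\Omega)$ is the infimum of the $\tau>0$ with the following property. For every $\theta$, every distribution $p$ on $\mathcal Y$ whose mean is a prediction for $\theta$, and every $y'\in\mathcal Y$,
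$$\langle\theta,y-y'\rangle>\tfrac\tau2\|y-y'\|^2\ \text{ for some }y\in\mathcal Y\quad\Longrightarrow\quad p(y')=0 .$$

On the simplex, a margin says that a class leading *all* others by $m$ takes all the probability. A threshold says that a class trailing *any* other by more than $\tau$ gets none, whatever the remaining scores are.

### 2.2 Properties

We compare four properties of a regularizer.

- **(M)** Margin: $\operatorname{margin}(\Omega)<\infty$.
- **(C)** Coverage: $\operatorname{range}(\Omega)=P$.
- **(T)** Threshold: $\operatorname{thr}(\Omega)<\infty$.
- **(L)** $\Omega$ is Lipschitz on $P$.

**Proposition 1 (General implications).** *For every regularizer, (M) holds if and only if $\mathcal Y\subseteq\operatorname{range}(\Omega)$. Moreover, $\operatorname{margin}(\Omega)\le\operatorname{thr}(\Omega)$ and*
$$\text{(L)}\iff\text{(T)}\implies\text{(C)}\implies\text{(M)} .$$

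The proof, in §A.1, adapts arguments of Blondel et al. (2020). We will see in §4 that neither one-way implication can be reversed in general.

## 3. Edge-monotone regularizers

This section introduces the condition that replaces separability and states the general equivalence (§3.1). Examples follow in §3.2.

### 3.1 Definition and main result

Convexity says that the derivative in a direction $u$ increases as we move along $u$. We ask for a similar property of one derivative that points *into* the polytope, and only when $u$ is parallel to an edge.

**Definition 2 (Edge monotonicity).** A regularizer is *edge-monotone* with slack $c\ge0$ if the following holds for each edge of $P$. There are an ordering $y,y'$ of its endpoints and a vector $w$ with $\frac{y+y'}2+w\in\operatorname{relint}P$ such that, with $u=y'-y$,
$$\Omega(\mu+su+tw)-\Omega(\mu+su)\ \ge\ \Omega(\mu+tw)-\Omega(\mu)-ct \tag{1}$$
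whenever $s,t>0$ and the four points lie in $\operatorname{relint}P$.

**Proposition 2 (Relationship between margins and sparsity on polytopes).** *For every regularizer on every polytope,*
$$\text{(T)}\iff\text{(M) holds and }\Omega\text{ is edge-monotone}.$$
*In particular, (M), (C), (T) and (L) are equivalent for edge-monotone regularizers. If the slack is $c$, then*
$$\operatorname{margin}(\Omega)\le\operatorname{thr}(\Omega)\le C\,(\operatorname{margin}(\Omega)+c),\tag{2}$$
*where $C$ depends only on $P$ and the vectors $w$. When the margin is finite, every point of $P$ is a prediction for some $\theta$ with $\|\theta\|\le C(\operatorname{margin}(\Omega)+c)$.*

The proof is in §A.2. A margin bounds the subgradients at the vertices of a slightly shrunken copy of $P$. We extend this bound to its faces by induction on their dimension. Convexity controls the derivatives tangent to a face, and (1) controls one inward derivative. For a bounded convex function, these two estimates control the entire subgradient.

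### 3.2 Examples

Two observations help in checking (1). First, if $w_0$ leads from the midpoint of an edge into $\operatorname{relint}P$, then so does
$$w=\varepsilon(w_0+\kappa u),\tag{3}$$
for any $\kappa\in\mathbb R$ and all small $\varepsilon>0$. Indeed, the new endpoint is a proper convex combination of the old one and a point of the edge.

Second, suppose $\Omega$ is $C^2$ on $\operatorname{relint}P$. Integration over a parallelogram shows that (1) holds for some $c$ if $\nabla^2\Omega(u,w)$ is bounded below, since $s$ is bounded. It holds with $c=0$ if $\nabla^2\Omega(u,w)\ge0$.

**Separable and grouped regularizers.** Let $\Omega(\mu)=\sum_l g_l(\langle a_l,\mu\rangle)$ be a finite sum with each $g_l$ convex. For large $\kappa$, (3) gives $\langle a_l,u\rangle\langle a_l,w\rangle\ge0$ for all $l$. Convexity of $g_l$ then gives (1) with $c=0$. The choice $P=\triangle^d$, $a_l=e_l$, $g_l=-h$ recovers Proposition 6 of Blondel et al. (2020). Other choices cover class weights, overlapping groups of labels, and separable mean regularization on any polytope.

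**Well-conditioned regularizers.** Suppose the Hessian on $V$ has a bounded condition number, although its size may be unbounded. Then $|\nabla^2\Omega(u,w_0)|\le\kappa\,\nabla^2\Omega(u,u)$ for a fixed $\kappa$, so (3) gives (1).

**Nearly diagonal Hessians.** On $\triangle^d$, suppose the Hessian stays within a bounded distance of the non-negative diagonal matrices. For $u=e_1-e_2$, take $w=\varepsilon\sum_{k\ge3}(e_k-e_2)$. The diagonal part contributes a non-negative amount to $\nabla^2\Omega(u,w)$, and the remainder is bounded. The other edges are treated alike.

**Lipschitz modifications.** Adding a Lipschitz convex function, such as a norm, only changes the slack.

## 4. Probabilistic prediction with non-separable entropies

We now take $P=\triangle^d$, so that $V=\{v:\sum_iv_i=0\}$. We give an exact Hessian criterion for the equivalence (§4.1), describe all possible ranges (§4.2), and compute margins and thresholds (§4.3).

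An **entropy** is a continuous function $\mathsf H$ on $\triangle^d$ satisfying assumptions A.1–A.3 of Blondel et al. (2020): it vanishes at the vertices, is strictly concave, and is invariant under permutations. Its regularizer is $\Omega=-\mathsf H$.

**A margin without coverage.** Let $d\ge3$, and let $p_{(1)}\ge p_{(2)}$ be the two largest coordinates of $p$. Consider
$$\mathsf H(p)=\tfrac12(1-\|p\|^2)+\sqrt{(1-p_{(1)})(1-p_{(1)}-p_{(2)})}.$$
The second term is a geometric mean of non-negative concave functions, so $\mathsf H$ is an entropy. Since $\mathsf H(p)\le2(1-p_k)$ for every $k$, we have $2e_k\in\partial(-\mathsf H)(e_k)$, and (M) holds. At a point with exactly two non-zero entries, the square root has infinite inward slope. No such point is ever predicted.

### 4.1 An exact Hessian criterion

For smooth entropies, separability restricts the Hessian to the cone generated by the forms $v_i^2$. We ask how far this cone can be enlarged.

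Let $\mathcal K$ be a convex cone of positive semidefinite forms on $V$. A regularizer is **of class $\mathcal K$** if it is $C^2$ on $\operatorname{relint}\triangle^d$ and its Hessian there always belongs to $\mathcal K$. An entropy is of class $\mathcal K$ if its regularizer is. We represent a form on $V$ by its unique symmetric matrix $A$ with $A\mathbf 1=0$.

**Proposition 3 (Hessian criterion for the equivalence).** *Let $d\ge3$. Assume that $\mathcal K$ is invariant under permutations and contains the forms $v_1^2$ and $(v_1+v_2)^2$. The following are equivalent.*

1. *Every entropy of class $\mathcal K$ with a margin has range $\triangle^d$.*
2. *Every entropy of class $\mathcal K$ with a margin predicts at least one distribution with exactly two non-zero entries.*
3. *There is a constant $C$ such that $\operatorname{thr}(\Omega)\le C\operatorname{margin}(\Omega)$ for every regularizer of class $\mathcal K$.*
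4. *There is a constant $\kappa$ such that*
$$|A_{11}-A_{22}|\le\kappa\,(A_{11}+A_{22}-2A_{12})\qquad\text{for all }A\in\mathcal K.\tag{4}$$

The proof is in §A.3. The result is a dichotomy. Either the margin controls the threshold uniformly over the class, or some member has a margin and misses the relative interior of every edge.

The two required forms are proportional to the Hessians of convex functions of $p_1$ and of $p_1+p_2$. The second kind of term arises as soon as two labels are grouped. Both forms are needed only to prove that (4) is necessary.

For $d=3$ and closed $\mathcal K$, the requirement can be dropped. If (4) fails, a limit of normalized violating forms is non-zero and vanishes at $e_1-e_2$. It is therefore a positive multiple of $v_3^2=(v_1+v_2)^2$, and symmetry supplies $v_1^2$. For $d\ge4$, we do not classify the cones that omit the required forms.

### 4.2 Possible ranges

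The next result, proved in §A.4, describes everything that A.1–A.3 imply about the set of predictions.

**Proposition 4 (Characterization of ranges).** *A set $\mathcal R\subseteq\triangle^d$ is the range of an entropy if and only if it is a permutation-invariant $F_\sigma$ set containing $\operatorname{relint}\triangle^d$.*

*Moreover, let $\varepsilon>0$, and let $\omega:[1,\infty)\to[0,\infty)$ be non-decreasing and unbounded. The entropy $\mathsf H$ with range $\mathcal R$ can be chosen so that:*

1. *it is strongly concave, and $C^\infty$ on $\operatorname{relint}\triangle^d$;*
2. *it is uniformly within $\varepsilon$ of the Tsallis entropy $\mathsf H_{3/2}(p)=\frac43(1-\sum_ip_i^{3/2})$;*
3. *at each interior point $p$, the Hessian of $-\mathsf H$ is within $\omega(1/\min_ip_i)$ of a non-negative diagonal matrix.*

*For $d\ge3$, there is also an entropy satisfying (C) but not (T).*

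By Proposition 1, the loss has a margin exactly when $\mathcal R$ contains the vertices. A margin therefore forces **no sparse prediction other than the vertices**. For example, a smooth loss with a margin can have only one-hot and fully dense predictions. Any other set of support sizes containing $1$ and $d$ is possible too.

Item 3 is sharp. By §3.2, a bounded departure from non-negative diagonal Hessians preserves the equivalence. An unbounded allowance, however slowly it grows, permits every possible range.

### 4.3 Margin computation

For a large family of regularizers, the margin and the threshold coincide. We say that $\Omega$ has **increasing differences** if, for distinct $i,j,k$ and $s,t\ge0$,
$$\Omega\big(p+s(e_k-e_i)+t(e_k-e_j)\big)-\Omega\big(p+s(e_k-e_i)\big)\ \ge\ \Omega\big(p+t(e_k-e_j)\big)-\Omega(p)\tag{5}$$
whenever the four points lie in $\triangle^d$. In words, moving probability to class $k$ does not become cheaper after other probability has been moved there.

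**Proposition 5 (Equality of margin and threshold).** *If a regularizer on $\triangle^d$ has increasing differences, then*
$$\operatorname{thr}(\Omega)=\operatorname{margin}(\Omega)=\max_{j\ne k}\big(-\Omega'(e_k;e_j-e_k)\big)\in[0,\infty].$$
*This applies whenever $\Omega^*$ is submodular, that is, $\Omega^*(\theta\vee\theta')+\Omega^*(\theta\wedge\theta')\le\Omega^*(\theta)+\Omega^*(\theta')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

The proof is in §A.5. The passage from submodularity to (5) is a known conjugacy argument (Murota, 2003; Feng et al., 2015).

**Examples.** For strictly convex $\Omega$, submodularity means that the classes are **substitutes**: raising one score never raises the probability of another class. Condition (5) also holds for $\sum_Bg_B(\sum_{i\in B}p_i)$, with any family of label groups $B$ and convex $g_B$. For a separable entropy, we recover the formula $h'(0^+)-h'(1^-)$ of Blondel et al. (2020, Proposition 7), without assuming second derivatives.

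## 5. Structured prediction

Proposition 2 applies directly to mean regularization. Other structured regularizers are defined implicitly, which makes (1) inconvenient to check. This section treats three such constructions.

We call a regularizer **vertex-determined** if (M) implies (L), so that all four properties of §2.2 are equivalent for it. Edge-monotone regularizers and regularizers with increasing differences are vertex-determined.

**Proposition 6 (Structured regularizers).** *The following regularizers are vertex-determined.*

1. ***Marginalization.*** *The function $\Omega(\mu)=\min\{\Phi(p):\pi(p)=\mu\}$, where $\Phi$ is vertex-determined on a polytope $P'$, and the affine map $\pi:P'\to P$ restricts to a bijection between the vertex sets.*
2. ***Perturbed optimizers.*** *The conjugate of $\theta\mapsto\mathbb E\max_{y\in\mathcal Y}\langle\theta+Z,y\rangle$, for any integrable random vector $Z$.*
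3. ***Smoothed dynamic programs.*** *The function*
$$\Omega(\mu)=\sum_v\|\mu_v\|_1\,\Phi_v\big(\mu_v/\|\mu_v\|_1\big)$$
*on the unit source-to-sink flows of a directed acyclic graph in which every arc lies on a source-to-sink path. The sum is over nodes with at least two outgoing arcs, $\mu_v$ lists the flows on those arcs, and each $\Phi_v$ is vertex-determined on the corresponding simplex. Terms with $\mu_v=0$ are zero.*

The proof is in §A.6.

**Distribution regularization.** Take $P'=\triangle^{|\mathcal Y|}$ and $\pi(p)=\mathbb E_p[Y]$ in item 1. This covers the generalized maximum-entropy regularizers of Blondel et al. (2020, §7.1) built from any vertex-determined entropy, including structured sparsemax.

**Perturbed optimizers.** Item 2 covers the losses of Berthet et al. (2020). The noise may have dependent coordinates and need not have a density.

**Knapsack and top-$k$ operators.** By backward induction, the conjugate of the regularizer in item 3 is the smoothed dynamic programming value of Mensch and Blondel (2018). In the knapsack and top-$k$ recursions, paths correspond bijectively to feasible selections, so items 3 and 1 combine. Whenever the operators of Vivier-Ardisson et al. (2026) reach all vertices, they therefore cover the whole polytope and have a finite sparsity threshold.

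## 6. Related work

**Margins of Fenchel-Young losses.** Bao and Sugiyama (2021) study binary margins, and Bao et al. (2025) use them to analyze gradient descent. With two classes, the boundary of the simplex consists of its vertices, so the gap between (M) and (C) does not arise. Santos et al. (2024) extend the margin computation for SparseMAP and apply it to associative memories. For separable differentiable entropies, a finite threshold can already be read from the root-finding formula of Blondel et al. (2020, Proposition 9).

**Discrete choice.** Hofbauer and Sandholm (2002) represent random utility models as regularized maximization. Feng et al. (2015) study substitutability in such models and relate it to submodularity. We use these connections to identify regularizers whose margin and threshold agree.

**Convex analysis.** Rockafellar (1970, §23) gives a convex function whose subdifferential has a non-convex domain. Moffat et al. (2015) realize several families of sets as such domains. Proposition 4 treats this question for symmetric entropies, with control of their Hessians. Lipschitz estimates on polytopes through boundary derivatives and induction on faces appear, in a different setting, in Boucksom et al. (2012) and Botero et al. (2019).

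## 7. Conclusion

A separation margin is a statement about the vertices of the output polytope. We showed that it extends to a uniform sparsity guarantee exactly when the regularizer is edge-monotone. For the Hessian classes of §4.1, one inequality decides whether margins and coverage are equivalent. Without such a restriction, a margin implies nothing about the rest of the boundary. We have not determined the best constant in (2), except under increasing differences, where the threshold equals the margin.

## Appendix A. Proofs

Projecting a subgradient onto $V$ gives another subgradient. Whenever we bound their norms, we take subgradients in $V$.

### A.1 Proof of Proposition 1

**Margins and vertices.** Each $y\in\mathcal Y$ is a vertex, so there is $n_y\in V$ with $\langle n_y,y-y'\rangle\ge\frac12\|y-y'\|^2$ for all $y'$. Under (M), we have $mn_y\in\partial\Omega(y)$ for every $m>\operatorname{margin}(\Omega)$. Subdifferentials are closed, so
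$$\operatorname{margin}(\Omega)\,n_y\in\partial\Omega(y).\tag{6}$$

Conversely, suppose $\xi_y\in\partial\Omega(y)$ for each $y$. Choose $m>0$ with $\langle\xi_y,y-y'\rangle\le\frac m2\|y-y'\|^2$ for all pairs. If $\theta$ satisfies the margin premise at $y$, then $\langle\theta-\xi_y,\mu-y\rangle\le0$ at every vertex $\mu$, and hence on $P$. It follows that $\theta\in\partial\Omega(y)$. This proves the first claim, and also (C) $\Rightarrow$ (M).

**The margin is at most the threshold.** Let $m>\operatorname{thr}(\Omega)$, and let $\theta$ satisfy the margin premise at $y$. Every $y'\ne y$ then has weight zero in every prediction for $\theta$. Thus $y$ is the prediction, and the loss vanishes.

**Consequences of (L).** Let $\Omega$ be $\Lambda$-Lipschitz. Subgradients exist on $\operatorname{relint}P$ and have norm at most $\Lambda$. Taking limits gives a subgradient of norm at most $\Lambda$ at every point of $P$, which proves (C).

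Next, let $\mu=\sum_yp(y)y$ be a prediction for $\theta$, with $t=p(y')>0$. For any $y$, the point $\mu+t(y-y')$ lies in $P$. The subgradient inequality gives $\langle\theta,y-y'\rangle\le\Lambda\|y-y'\|$. Hence
$$\operatorname{thr}(\Omega)\le 2\Lambda\big/\min_{y\ne y'}\|y-y'\|.\tag{7}$$

**(T) implies (L).** Fix a finite $\tau>\operatorname{thr}(\Omega)$. Every $\mu\in\operatorname{relint}P$ is the mean of a distribution with full support. Each $\theta\in\partial\Omega(\mu)$ therefore satisfies $|\langle\theta,y-y'\rangle|\le\frac\tau2\|y-y'\|^2$ for all pairs. These differences span $V$, so the subgradients are uniformly bounded on $\operatorname{relint}P$. Continuity then gives (L). ∎

### A.2 Proof of Proposition 2

If (T) holds, then so do (M) and (L). A $\Lambda$-Lipschitz function satisfies (1) with $c=2\Lambda\|w\|$, for any $w$. This proves one direction.

For the other, assume (M) and edge monotonicity. Translate $P$ so that $0\in\operatorname{relint}P$, and work in $V$. Let $D$ be the diameter of $P$. By (6), there are $\xi_y\in\partial\Omega(y)$ with
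$$\|\xi_y\|\le M:=\operatorname{margin}(\Omega)\max_{y'}\|n_{y'}\|.$$
For each edge $e$, let $m_e$ be its midpoint, and let $u_e,w_e$ be the vectors of Definition 2. Then $\|w_e\|\le D$. Choose $\rho>0$ such that $P$ contains the closed balls of radius $\rho$ around $0$ and around every $m_e+w_e$.

**A basic estimate.** The maximum of $\Omega$ is attained at a vertex. The subgradient inequality there gives $\max\Omega-\min\Omega\le MD$. Let $\theta\in\partial\Omega(x)$, and suppose $P$ contains the ball of radius $\rho$ around $z$. Maximizing the subgradient inequality over this ball gives
$$\rho\|\theta\|\le MD+\langle\theta,x-z\rangle.\tag{8}$$

Fix $\lambda\in(0,1)$, so that $\lambda P\subset\operatorname{relint}P$. Let $G_k$ be the supremum of the norms of the subgradients of $\Omega$ at points on faces of $\lambda P$ of dimension at most $k$. We bound $G_k$ by induction.

**Vertices.** Let $\theta\in\partial\Omega(\lambda y)$. Monotonicity of $\partial\Omega$ gives $\langle\theta,y\rangle\le\langle\xi_y,y\rangle\le MD$. Using (8) with $z=0$, we obtain
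$$G_0\le2MD/\rho .$$

**Higher faces.** Let $F$ be a face of $P$ of dimension $k\ge1$, possibly $P$ itself. Take $x\in\operatorname{relint}(\lambda F)$, $\theta\in\partial\Omega(x)$, and any edge $e$ of $F$.

We first claim that
$$\langle\theta,x-\lambda m_e\rangle\le DG_{k-1}.\tag{9}$$
This is trivial if $x=\lambda m_e$. Otherwise, extend the segment from $\lambda m_e$ through $x$ until it meets the relative boundary of $\lambda F$ at a point $b$. For $\zeta\in\partial\Omega(b)$, monotonicity gives $\langle\theta,x-\lambda m_e\rangle\le\langle\zeta,x-\lambda m_e\rangle$. Since $\|\zeta\|\le G_{k-1}$, this proves (9).

Next, choose $s>0$ such that $a=x-su_e$ lies on the relative boundary of $\lambda F$. Both $a$ and $x$ lie in $\operatorname{relint}P$. For small $t>0$, we may therefore apply (1) with $\mu=a-tw_e$:
$$t\langle\theta,w_e\rangle\ \ge\ \Omega(x)-\Omega(x-tw_e)\ \ge\ \Omega(a)-\Omega(a-tw_e)-ct .$$
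Divide by $t$ and let $t\downarrow0$. Since $\Omega'(a;-w_e)=\max_{\zeta\in\partial\Omega(a)}\langle\zeta,-w_e\rangle\le DG_{k-1}$, we obtain
$$-\langle\theta,w_e\rangle\le DG_{k-1}+c.\tag{10}$$

By convexity, $P$ contains the ball of radius $\rho$ around $z=\lambda(m_e+w_e)$. Combining (8), (9) and (10) gives $\rho\|\theta\|\le MD+2DG_{k-1}+c$. As $\rho\le D$, this bound also holds on faces of lower dimension. Thus
$$G_k\le(MD+2DG_{k-1}+c)/\rho .$$

**Conclusion.** After $\dim P$ steps, all subgradients on $\lambda P$ have norm at most $C'(M+c)$, where $C'$ depends only on $D$, $\rho$ and $\dim P$. The sets $\lambda P$ exhaust $\operatorname{relint}P$, so $\Omega$ is $C'(M+c)$-Lipschitz. Inequality (2) and the bound on the scores follow from §A.1. ∎

### A.3 Proof of Proposition 3

Put $u=e_1-e_2$ and $w_0=\frac1d\mathbf 1-\frac12(e_1+e_2)$. Since $A\mathbf 1=0$,
$$A(u,u)=A_{11}+A_{22}-2A_{12},\qquad A(u,w_0)=-\tfrac12(A_{11}-A_{22}).$$
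Under (4), we have $A(u,w_0+\frac\kappa2u)\ge0$ on $\mathcal K$. By (3) and the symmetry of $\mathcal K$, every regularizer of class $\mathcal K$ is edge-monotone with slack zero, using the same vectors $w$. Proposition 2 gives 4 $\Rightarrow$ 3. Proposition 1 gives 3 $\Rightarrow$ 1, and 1 $\Rightarrow$ 2 is immediate.

It remains to assume that (4) fails and construct a counterexample to statement 2.

**Forms contained in the cone.** On $V$, define
$$X=v_1-v_2,\qquad S=\sum_{k\ge3}v_k,\qquad N=\sum_{k\ge3}v_k^2 .$$
Both $S^2=(v_1+v_2)^2$ and $N$ belong to $\mathcal K$.

Averaging $A\in\mathcal K$ over the permutations of $3,\dots,d$ keeps it in $\mathcal K$. It also preserves $A(u,u)$ and $A(u,w_0)$, because these permutations fix $u$ and $w_0$. Since $(X,v_3,\dots,v_d)$ are linear coordinates on $V$, the averaged form can be written as
$$aX^2+2bXS+\beta S^2+\gamma N .$$
Here $A(u,u)=4a$ and $A(u,w_0)=2b(d-2)/d$. Positive semidefiniteness forces $a>0$ when $b\ne0$. The failure of (4) thus means that $|b|/a$ is unbounded.

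Rescale to $a=1$, and add non-negative multiples of $S^2$ and $N$ to equalize their coefficients. Swapping the first two coordinates changes the sign of $b$, and convexity supplies all intermediate values. For each $n\ge1$, there is consequently $\Gamma_n>0$ such that
$$X^2+2bXS+\Gamma(S^2+N)\in\mathcal K\qquad\text{whenever }|b|\le4n\text{ and }\Gamma\ge\Gamma_n.\tag{11}$$

**A slowly diverging slope.** Fix a convex, non-increasing $C^\infty$ function $g$ on $\mathbb R$ with $g=0$ on $[1,\infty)$ and $g'(0)=-1$. For a sequence $\delta_n$ decreasing strictly to zero, put
$$g_n(s)=\delta_n\,g(s/\delta_n).\tag{12}$$
For $s\ge0$, we have $0\le g_n\le\delta_n$, $-1\le g_n'\le0$ and $g_n''\ge0$. Also, $g_n'(0)=-1$, and $g_n$ vanishes on $[\delta_n,\infty)$.

Choose the sequence so that $\sum_n\delta_n\le\frac14$ and $\delta_n^{-1/2}\ge\Gamma_n$, and set $G=\sum_ng_n$. This function is continuous and convex on $[0,\infty)$, smooth on $(0,\infty)$, and zero on $[\delta_1,\infty)$. It satisfies
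$$0\le G\le\tfrac14,\qquad |G'(s)|\le n\ \text{ for }s\ge\delta_{n+1},\qquad G'(0^+)=-\infty .$$

**The entropy.** With $x=p_1-p_2$ and $s=\sum_{k\ge3}p_k$, define
$$\Omega_{12}(p)=p_1^2+p_2^2+\tfrac43s^{3/2}+\tfrac43\sum_{k\ge3}p_k^{3/2}+(1-x^2)G(s).$$
Using $2(v_1^2+v_2^2)=X^2+S^2$, its Hessian on $V$ at an interior point is
$$(1-2G)X^2-4xG'XS+\big(1+s^{-1/2}+(1-x^2)G''\big)S^2+\sum_{k\ge3}p_k^{-1/2}v_k^2.\tag{13}$$
We check that this form belongs to $\mathcal K$.

If $s\ge\delta_1$, the terms involving $G$ vanish. Then (13) is a non-negative combination of $S^2$ and the forms $v_i^2$.

If $\delta_{n+1}\le s<\delta_n$, put $a=1-2G\in[\frac12,1]$ and $b=-2xG'/a$. Then $|b|\le4n$, and $p_k^{-1/2}\ge s^{-1/2}\ge\Gamma_n$ for $k\ge3$. Hence (13) equals
$$a\big[X^2+2bXS+s^{-1/2}(S^2+N)\big]$$
plus a non-negative combination of $S^2$ and the forms $v_k^2$. It belongs to $\mathcal K$ by (11).

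In particular, $\Omega_{12}$ is convex on the relative interior, and by continuity on the whole simplex. Define $\Omega_{ij}$ by permuting coordinates, and let
$$\Omega(p)=\|p\|^2+\sum_{i<j}\Omega_{ij}(p)-\text{const},$$
where the constant makes $\Omega$ vanish at the vertices. This function is continuous, symmetric and strongly convex, with Hessian in $\mathcal K$. Thus $-\Omega$ is an entropy of class $\mathcal K$.

**It has a margin.** Write $\Omega=\Omega_0+f$, where $f$ collects the terms involving $G$. The function $\Omega_0$ is convex and Lipschitz. We have $f\ge0$, and $f$ vanishes at the vertices, because each term has $|x|=1$ or $s=1$ there. A subgradient of $\Omega_0$ at a vertex is therefore a subgradient of $\Omega$. Proposition 1 gives (M).

**It misses every open edge.** Let $p$ have support $\{1,2\}$, so that $|x|<1$ and $s=0$. Moving along $w_0$ keeps $x$ fixed and increases $s$. Hence $\Omega_{12}'(p;w_0)=-\infty$. The other summands are finite and convex, so their derivatives in this feasible direction are less than $+\infty$. It follows that $\Omega'(p;w_0)=-\infty$ and $\partial\Omega(p)=\varnothing$. By symmetry, statement 2 fails. ∎

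### A.4 Proof of Proposition 4

**Necessity.** For an entropy, $\Omega^*$ is finite and differentiable, so the prediction function $\nabla\Omega^*$ is continuous. Its range is a countable union of images of compact balls, and hence $F_\sigma$. It is symmetric, and it contains the relative interior because $\Omega$ is subdifferentiable there.

**Construction.** Write $\mathcal R=\bigcup_mK_m$, with $K_m$ compact, symmetric and increasing. For each $m$, take a countable smooth partition of unity on the open set $\mathbb R^d\setminus K_m$, with compact supports inside that set. Extend its members by zero and average each over permutations.

Enumerate all the resulting functions as $\varphi_1,\varphi_2,\dots$. They are smooth, symmetric, non-negative and compactly supported, and
$$\nu(p):=\sum_n\varphi_n(p)=\#\{m:p\notin K_m\}.$$
Thus $\nu(p)<\infty$ exactly when $p\in\mathcal R$.

Let $B_n$ bound $\varphi_n$, $\|\nabla\varphi_n\|$ and $\|\nabla^2\varphi_n\|$, and put $\Lambda_n=B_1+\dots+B_n$. Choose $\delta_n\le1/d$ decreasing strictly to zero, so fast that
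$$d\sum_n\delta_nB_n\le\min\{\varepsilon,\tfrac18\},\qquad \delta_n^{-1/2}\ge16d\Lambda_n^2,\qquad \omega(1/\delta_n)\ge1+2d\Lambda_n.\tag{14}$$
With $g_n$ as in (12), define
$$f(p)=\sum_{i=1}^d\sum_n\varphi_n(p)\,g_n(p_i),\qquad \Omega=-\mathsf H_{3/2}+f-f(e_1).$$
The series converges uniformly on the non-negative orthant and is locally finite on the positive orthant. Therefore $\Omega$ is continuous, symmetric, smooth on the relative interior and zero at the vertices. Since $0\le f\le\varepsilon$, item 2 holds for $\mathsf H=-\Omega$.

**The Hessian.** At an interior point,
$$\nabla^2\Omega=\operatorname{diag}\big(p_i^{-1/2}+c_i\big)+E,\qquad E=E_0+\sum_i\big(b_ie_i^\top+e_ib_i^\top\big),$$
where
$$c_i=\sum_n\varphi_n(p)g_n''(p_i)\ge0,\qquad b_i=\sum_ng_n'(p_i)\nabla\varphi_n(p),\qquad E_0=\sum_{i,n}g_n(p_i)\nabla^2\varphi_n(p).$$
By (14), $\|E_0\|\le\frac18$. We have $b_i=0$ if $p_i\ge\delta_1$, and $\|b_i\|\le\Lambda_n$ if $p_i\ge\delta_{n+1}$. Applying (14) on each interval $\delta_{n+1}\le p_i<\delta_n$ gives $8d\|b_i\|^2\le\frac12p_i^{-1/2}$ in all cases. Hence
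$$2|\langle b_i,v\rangle v_i|\le\frac{\|v\|^2}{8d}+8d\|b_i\|^2v_i^2\le\frac{\|v\|^2}{8d}+\tfrac12p_i^{-1/2}v_i^2 .$$
Summing over $i$, we obtain
$$\nabla^2\Omega(v,v)\ge\tfrac12\sum_ip_i^{-1/2}v_i^2-\tfrac14\|v\|^2\ge\tfrac14\|v\|^2 .$$
By continuity, $\Omega$ is strongly convex on the simplex. So $\mathsf H$ is an entropy, and item 1 holds.

If $\min_ip_i\ge\delta_1$, then $E=0$. If $\delta_{n+1}\le\min_ip_i<\delta_n$, then $\|E\|\le1+2d\Lambda_n\le\omega(1/\min_ip_i)$. This proves item 3.

**The range.** Let $p$ be a boundary point and $v=\frac1d\mathbf 1-p$, so that $\|v\|\le1$. We use the following fact (Rockafellar, 1970, Theorem 23.3). A convex function that is finite at $p$ is subdifferentiable there if and only if its derivative toward a given relative interior point of its domain exceeds $-\infty$.

For $0<t\le1$,
$$\frac{f(p+tv)-f(p)}t=\sum_{i,n}\frac{\varphi_n(p+tv)-\varphi_n(p)}t\,g_n(p_i+tv_i)+\sum_{i,n}\varphi_n(p)\,\frac{g_n(p_i+tv_i)-g_n(p_i)}t .$$
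By (14), the first sum has absolute value at most $\frac18$. In the second sum, the terms with $p_i\ge1/d$ vanish. The others are non-positive and decrease as $t\downarrow0$. By monotone convergence, the second sum tends to
$$\sum_{i:\,p_i<1/d}v_i\sum_n\varphi_n(p)\,g_n'(p_i).$$
An index with $p_i>0$ contributes a finite non-positive amount. An index with $p_i=0$ contributes $-\nu(p)/d$, and at least one such index exists. Since $\mathsf H_{3/2}$ is Lipschitz, $\Omega'(p;v)$ is finite exactly when $\nu(p)$ is. Thus $\operatorname{range}(\Omega)=\mathcal R$.

**Coverage without a threshold.** The same calculation gives $\Omega'(p;v)\le C_0-\nu(p)/d$ on the boundary, with $C_0$ independent of $p$. For $d\ge3$, take
$$K_m=\{e_1,\dots,e_d\}\cup\{p\in\triangle^d:\|p\|_\infty\le1-1/m\}.$$
These sets cover the simplex, so (C) holds. But $\nu$ is unbounded along an edge near its endpoints. Therefore (L) fails, and so does (T). ∎

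### A.5 Proof of Proposition 5

**The equalities.** Let $m_0=\max_{j\ne k}(-\Omega'(e_k;e_j-e_k))$. Convexity along an edge gives $m_0\ge0$. If $m>\operatorname{margin}(\Omega)$, then $me_k\in\partial\Omega(e_k)$, so $\Omega'(e_k;e_j-e_k)\ge-m$. With Proposition 1, this gives
$$m_0\le\operatorname{margin}(\Omega)\le\operatorname{thr}(\Omega).$$

Now let $\theta\in\partial\Omega(p)$, $t=p_j>0$ and $k\ne j$. Apply (5) successively to move the mass $p_i$ of each class $i\notin\{j,k\}$ to class $k$. We obtain
$$t(\theta_k-\theta_j)\le\Omega\big(p+t(e_k-e_j)\big)-\Omega(p)\le\Omega(e_k)-\Omega\big(e_k+t(e_j-e_k)\big)\le tm_0 .$$
Thus $\theta_k-\theta_j>m_0$ forces $p_j=0$, and $\operatorname{thr}(\Omega)\le m_0$.

**Submodular conjugates.** Put $q=p+s(e_k-e_i)$, $q'=p+t(e_k-e_j)$ and $r=q+q'-p$. Outside coordinate $k$, we have $p=q\vee q'$ and $r=q\wedge q'$. For $\theta_k=\theta_k'=0$, the rearrangement inequality in each coordinate gives
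$$\langle\theta,q\rangle+\langle\theta',q'\rangle\le\langle\theta\vee\theta',p\rangle+\langle\theta\wedge\theta',r\rangle .$$
Submodularity and the Fenchel-Young inequality then imply
$$\langle\theta,q\rangle-\Omega^*(\theta)+\langle\theta',q'\rangle-\Omega^*(\theta')\le\Omega(p)+\Omega(r).$$
The normalization of coordinate $k$ costs nothing, because $\Omega^*(\theta+a\mathbf 1)=\Omega^*(\theta)+a$. Taking suprema gives $\Omega(q)+\Omega(q')\le\Omega(p)+\Omega(r)$, which is (5). ∎

### A.6 Proof of Proposition 6

**Marginalization.** The function $\Omega$ is convex, and it is lower semicontinuous by compactness. It is therefore a regularizer. Suppose it has a margin.

The fiber of a vertex $y$ is a face of $P'$ whose vertices all map to $y$. By assumption, it consists of a single vertex $\tilde y$. For $\xi\in\partial\Omega(y)$ and $p\in P'$,
$$\Phi(p)\ge\Omega(\pi(p))\ge\Phi(\tilde y)+\langle\xi,\pi(p)-\pi(\tilde y)\rangle .$$
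So $\Phi$ is subdifferentiable at every vertex. Being vertex-determined, it is Lipschitz.

Hoffman's (1952) error bound for linear inequalities gives a constant $C_\pi$ with the following property. For every $p\in P'$ and $\mu'\in P$, some $p'\in P'$ satisfies $\pi(p')=\mu'$ and $\|p'-p\|\le C_\pi\|\mu'-\pi(p)\|$. Applying this to a minimizer $p$ in the definition of $\Omega(\mu)$ shows that $\Omega$ is Lipschitz.

**Perturbed optimizers.** For $s\in\mathbb R^{\mathcal Y}$, let $W(s)=\mathbb E\max_y(s_y+\langle Z,y\rangle)$. This convex function differs from $\max_ys_y$ by a bounded amount. Its conjugate $\Phi$ is therefore closed, with domain exactly $\triangle^{|\mathcal Y|}$, and is a regularizer.

The maximum function is submodular, and translations and expectations preserve submodularity. Hence $\Phi^*=W$ is submodular, and $\Phi$ is vertex-determined by Propositions 5 and 1.

The marginalization of $\Phi$ under $p\mapsto\mathbb E_p[Y]$ has conjugate
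$$\theta\mapsto W\big((\langle\theta,y\rangle)_{y\in\mathcal Y}\big)=\mathbb E\max_y\langle\theta+Z,y\rangle .$$
It is thus the regularizer of item 2, and item 1 applies.

**Smoothed dynamic programs.** Each summand is the positively homogeneous extension of $\Phi_v$, so $\Omega$ is continuous and convex. Subtracting a linear function from $\Phi_v$ changes $\Omega$ by a linear function, which affects neither (M) nor (L). We may therefore assume that every $\Phi_v$ vanishes at the vertices of its simplex. Then $\Phi_v\le0$, and $\Omega$ vanishes on paths, which are the vertices of the flow polytope.

Suppose $\Omega$ has a margin, and fix a node $v$ in the sum. For each outgoing arc $a$, choose a source-to-sink path $y^a$ through $a$. For a distribution $q$ on these arcs, the flow $\mu(q)=\sum_aq_ay^a$ satisfies $\mu(q)_v=q$. With $\xi\in\partial\Omega(y^a)$, we get
$$\Phi_v(q)\ge\Omega(\mu(q))\ge\langle\xi,\mu(q)-y^a\rangle .$$
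The right-hand side is affine in $q$ and vanishes at $q=e_a$. Hence $\Phi_v$ is subdifferentiable at every vertex, and so it is Lipschitz.

If $\Lambda$ is its Lipschitz constant for $\|\cdot\|_1$, its homogeneous extension has Lipschitz constant at most $\max|\Phi_v|+2\Lambda$. Summing over the nodes shows that $\Omega$ is Lipschitz. ∎
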